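\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\MLP}{\mathsf{MLP}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Task Hinting Is Universal:\\ Length Generalization in Transformers from Two-Token Hints}
\author{Claude}
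\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers trained on short instances of a problem often fail on longer ones. Awasthi and Gupta found experimentally that \emph{task hinting}, i.e., training on an auxiliary task over short inputs, can repair this failure for sorting. They left open how hints should be chosen. We study the underlying question of which tasks have a hint that is guaranteed to work.

We prove that every task a transformer can express has one. Let $T$ be any decoder-only softmax transformer with ReLU MLPs, without normalization or positional embeddings, and fix any sufficiently larger architecture. From $T$ we construct polynomially many examples over an enlarged vocabulary. Each consists of an input of at most \emph{two tokens} and a target next-token distribution. The architecture can fit these examples, and \emph{every} network that fits them makes the predictions of $T$ at \emph{all} lengths. All weights are free, and nothing is assumed about the optimizer or its implicit bias.

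Length two is optimal, and the number of examples must grow with the architecture. For bounded weights the guarantee is stable under approximate fitting, so it extends to sampled labels and to joint training with the main task. The results apply to sorting and, with a suitable softmax temperature, to all of C-RASP, a class for which no computable training length suffices without hints.
\end{abstract}

\section{Introduction}

A transformer that has learned to add or sort short inputs often cannot do the same on longer ones \citep{anil}. In many cases the obstacle is not expressiveness. Weights that solve the task at every length exist, but many other weights fit the training data equally well. This is the \emph{length generalization} problem.

Theoretical work on the problem has mostly asked how long the training inputs must be before the wrong solutions disappear. The answers are discouraging. For fixed-precision transformers the required length can be exponential in the size of the model. For C-RASP, a standard model of the tasks that transformers solve by counting, it has no computable bound \citep{yang26}.

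\citet{ag} proposed keeping the inputs short and changing what is asked about them. In their \emph{task hinting} framework a network learns an auxiliary task along with the main one. When a network learning to sort lists of length at most $20$ was also taught to find successors, its accuracy at length $100$ rose from under $1\%$ to over $92\%$. However, other plausible hints helped little or did harm, and the gains on a second problem were modest. The authors asked for a principled way of choosing hints. Behind this lies a more basic question: \emph{for which tasks is there a hint, on short inputs, that guarantees length generalization?}

One condition is clearly necessary: some transformer must solve the task at all lengths. Our main result is that it is also sufficient. Given such a transformer $T$ and any sufficiently larger architecture, we construct a hint of polynomial size whose inputs have at most two tokens, such that every network that fits the hint agrees with $T$ at all lengths (Theorem~\ref{thm:main}). The architecture has the usual proportions, and it may be arbitrarily wider and deeper than $T$. The hint supervises only the output of the network.

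There are three difficulties. First, $T$ may contain neurons that fire only on very long inputs, so its own behavior on short inputs does not determine it. Second, a learner with a few spare neurons can fit the data and still misbehave elsewhere, so the hint must occupy the whole architecture. Third, the learner chooses its own token embeddings, so the hint has no direct control over the vectors that enter the network. We address these by embedding $T$ in a \emph{testable} network, in which two tokens can exercise every head and every neuron. We then show that any network of the same size that imitates it on finitely many token pairs is a copy of it, up to changes of coordinates.

The hint is built from a solution to the task. Some such knowledge is unavoidable, since two tasks can agree on all short inputs. Our theorem thus determines what hints can achieve. It does not discover algorithms, and it does not say that gradient descent finds a fit.

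\section{Related Work}

Learning from hints and from auxiliary tasks goes back at least to \citet{abu} and \citet{caruana}. Following \citet{ag}, the work of \citet{cai} shows experimentally that length generalization can transfer from an auxiliary task trained on \emph{longer} inputs. The works of \citet{wies} and \citet{malach} prove that chain-of-thought supervision makes every efficiently computable function learnable. Like us, they derive the supervision from a known solution. Their supervision lengthens the sequences, and their guarantees are in-distribution.

The work of \citet{huang} proves length generalization in the limit for an idealized learner. \citet{ahuja} treat simplified architectures, and \citet{chen} and \citet{izzo} give quantitative bounds for one and two layers. \citet{yang26} prove the exponential and uncomputability results quoted above, and \citet{henry} bound sample size and length jointly for deep fixed-precision transformers. These works train on the main task alone. With a hint, the training length is two for every task and every depth.

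Technically, our hint is a \emph{teaching set} \citep{gk} with soft labels, as in distillation \citep{hinton}, and its analysis is an identifiability argument. The closest result is that of \citet{konda}, who proves that a generic LLaMA-style decoder is determined by its values on all sequences of \emph{soft} tokens. That work covers normalization and rotary positions, which we do not. It treats exponentials of attention scores as coordinates on a torus and isolates heads through their denominators, and Step~2 of our Lemma~\ref{lem:att} takes the same viewpoint. It does not cover ReLU networks, discrete tokens or finite data. The work of \citet{sarangi} shows that finitely many real-valued probes identify analytic networks, and uses a hat function to show that no fixed probes identify all ReLU networks. Our lower bounds use the same function. \citet{xia} identify a given shallow ReLU network from samples along lines, and Lemma~\ref{lem:mlp} is a variant of their result. Our passage to finite data adapts the dimension count of \citet{sontag}.

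\section{Sorting}
\label{sec:sorting}

We begin with the model and a running example. A transformer of \emph{shape} $(d,L,H,k,m)$, all positive integers, maps each input token to $\RR^d$ by an embedding $\Enc$. It then applies a \emph{backbone} of $L$ blocks. Each block is an attention layer followed by a position-wise MLP layer:
\begin{align*}
\Att(z_1,\dots,z_n)_i&=z_i+\sum_{h=1}^H\sum_{j\le i}p^h_{ij}\,V_hz_j,
\qquad p^h_{ij}=\frac{\exp(\tau(i)\,z_i^\top B_hz_j)}{\sum_{j'\le i}\exp(\tau(i)\,z_i^\top B_hz_{j'})},\\
\MLP(z)&=z+c+\sum_{i=1}^m\bo_i\relu(\ba_i^\top z+b_i).
\end{align*}
Each $B_h$ and $V_h$ is the product of a $d\times k$ and a $k\times d$ weight matrix. The shape is \emph{standard} if $d=Hk$. An affine output layer maps the final state at the last position to logits, and their softmax is the predicted distribution. Arithmetic is exact. The function $\tau$ is fixed in advance, with $\tau(i)>0$ for $i\ge2$. The choice $\tau=1$ is the usual softmax, and $\tau(i)=\ln i$ is a causal form of the tempered softmax of \citet{ag}.

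A \emph{task} assigns an answer in a finite set $\mathcal Y$ to each \emph{legal} string over a finite alphabet $\Sigma$. A transformer \emph{solves} it if, on every legal string, the answer has the strictly largest logit. The \emph{margin} is the gap to the next logit. We call a depth-$L$ transformer \emph{write-once} if its coordinates are divided into consecutive slots $0,\dots,2L$ so that the $j$th of its $2L$ layers reads only slots $0,\dots,j-1$ and adds only to slot $j$.

For sorting, $\Sigma=\{1,\dots,q,\bot\}$. A legal string $\sigma_1\cdots\sigma_i$ is a list, followed by $\bot$, followed by a proper prefix of the sorted list. The answer is the next symbol of the sorted list. The following variant of the construction of \citet{ag} solves this task, with $\tau(i)=\ln i$ and one-hot embeddings.
\begin{enumerate}[nosep]
\item The first head has score and value $\one[\sigma_j=\bot]$. Its output $p_i$ is $0$ before the delimiter, and $i/(2i-1)>1/2$ from the delimiter on. Hence the neuron $\relu(\one[\sigma_i=a]-2p_i)$ is exactly the indicator of an $a$ before the delimiter.
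\item The second head attends uniformly. It computes $1/i$ and each $r_a/i$, where $r_a$ is the number of $a$'s before the delimiter minus the number after it. The neurons compute $\relu(r_a/i-1/i)$.
\item The logit of $a$ is $(q+1-a)\min(r_a,1)/i$, which is linear in these quantities. The smallest remaining symbol wins, with margin at least $1/i$.
\end{enumerate}
This network is write-once and has shape $(4q+3,\,2,\,1,\,q+1,\,q)$.

Short examples of the main task cannot force a slightly larger network to sort, even if they are labeled with the exact logits above. Indeed, fix any $n_0$. One extra head computes the frequency of $\bot$, and three extra neurons apply to it a hat function that is positive exactly on $(0,1/n_0)$. The result vanishes on all strings of length at most $n_0$ and is positive on legal strings of length $n_0+1$. Adding a large multiple of it to one logit breaks the network at that length.

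\subsection{Task Hinting}

A \emph{hint} is a finite set of examples, each consisting of an input string and a target distribution on labels. It may use new tokens and new labels. A transformer \emph{fits} the hint if it predicts the target distribution on every example, i.e., if its cross-entropy equals the entropy of the targets. The hint and the main task share all weights, including the output layer. For sorting, Theorem~\ref{thm:main} below gives the following.

\begin{corollary}
Let $\tau(i)=\ln i$. For every standard shape with $L\ge2$, $H\ge22$, $k\ge q+2$ and $m\ge q$, there is a hint of polynomial size, on inputs of length at most two, such that some transformer of this shape fits it and every one that fits it sorts lists of all lengths.
\end{corollary}

The same holds for the dimensions used in the experiments of \citet{ag}, namely $q=100$ and shape $(1024,2,16,64,2048)$. To see this, split the second head above into two heads of rank at most $51$.

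\section{Interpreting Hints}
\label{sec:lower}

Before giving the general theorem, we record two constraints on any hint that comes with such a guarantee.

\begin{proposition}\label{prop:lower}
Suppose a transformer with $m$ neurons per block solves a task whose answer is not a function of the last token.
\begin{enumerate}[nosep,label=(\roman*)]
\item Some transformer of the same shape has the same logits on all one-token inputs and does not solve the task.
\item Suppose also that the transformer has infinitely many distinct logit vectors on legal strings, as the sorting network does. Then for any $t\le m-3$ inputs, some transformer of the same shape has the same logits on them and does not solve the task.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), replace each embedding by the final state of that token alone, and set all blocks to zero. The resulting network sees only the last token.

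For (ii), consider the last MLP layer. The activations of a neuron on the $t$ inputs form a vector in $\RR^t$. Keep at most $t$ neurons whose vectors span all the others, and adjust their output weights so that the $t$ outputs are unchanged. This frees three neurons. Some legal string reaches this layer in a state $z$ different from the $t$ training states. Take a linear functional whose value at $z$ differs from its values at those states. The free neurons compute a hat function of it that is $1$ at $z$ and $0$ at the training states. Use this function to move the final state of the string to one at which a wrong answer wins.
\end{proof}

So inputs of length two are needed. Moreover, no fixed data set gives a guarantee for all architectures: its size must grow with the network. At bounded length, the vocabulary must therefore grow as well. A hint that works for every optimizer has to use up the spare capacity of the learner.

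\section{Theoretical Analysis}
\label{sec:theory}

We now show that hints meeting these constraints exist for every transformer.

\begin{theorem}\label{thm:main}
Let $T$ be a transformer of shape $(d_0,L_0,H_0,k_0,m_0)$ with tokens $\Sigma$ and labels $\mathcal Y$. Put $d_1=(2L_0+1)d_0$, or $d_1=d_0$ if $T$ is write-once. Consider any standard shape $(d,L,H,k,m)$ with
\[
L\ge L_0,\qquad m\ge m_0,\qquad k\ge k_0+1,\qquad H\ge H_0+1+\lceil d_1/k\rceil .
\]
There is a hint with $|\Sigma|+O(L^2m^2d^2(d+m))$ examples, all of input length at most two, which uses new tokens and $d$ new labels and has the following properties.
\begin{enumerate}[nosep]
\item Some transformer of shape $(d,L,H,k,m)$ fits the hint.
\item Take any transformer of this shape that fits the hint, and any nonempty string over $\Sigma$. Its logits on $\mathcal Y$ equal those of $T$ up to a common shift, and every new label has logit at least $1$ below the largest.
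\end{enumerate}
In particular, every network that fits the hint solves every task that $T$ solves.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We first build a \emph{teacher} with three kinds of coordinates. The \emph{work} coordinates run $T$. The \emph{test} coordinates are zero on the main task, but new tokens can use them to perturb every head and neuron. The \emph{sink} coordinates record the resulting activity and never affect the main task. The hint asks for the teacher's final state, encoded as a distribution, on single tokens and on pairs. The analysis of a \emph{student} that fits it has three parts.
\begin{enumerate}[nosep,label=(\roman*)]
\item The hint contains more independent groups of tokens than the student has shared parameters. A dimension count shows that the student must imitate the teacher on an open set of embeddings. The one-token examples make its embeddings an affine function of the teacher's on that set.
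\item On two tokens, each head is a logistic function of one score. The teacher's output has an independent denominator for each of its $LH$ heads, and the student needs all its heads to reproduce them. This determines the attention layers at every length.
\item The hint steers the teacher across the hyperplane of each neuron, and the student needs all its neurons to follow. This determines the MLP layers.
\end{enumerate}

Exact fitting is an idealization. Let $\Theta$ be the set of transformers of the given shape with weights in $[-\rho,\rho]$, where $\rho$ is large enough that $\Theta$ contains an exact fit. Let $\mathcal E(\theta)$ be the average KL divergence of the targets of the hint from the predictions of $\theta$, and let $\bar\tau(n)=1+\max_{i\le n}|\tau(i)|$.

\begin{theorem}\label{thm:robust}
There are $C,\nu>0$, depending on the hint and on $\Theta$ but not on $n$, with the following property. Every $\theta\in\Theta$ predicts the same label as $T$ on every string in $\Sigma^n$ on which the margin $\mu$ of $T$ satisfies
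\[
\min(\mu,1)>C\,\bar\tau(n)^L\,\mathcal E(\theta)^{\nu}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:robust}. For a task with constant margin and $\tau=1$, a fixed positive loss threshold thus gives correctness at all lengths. For constant margin and $\tau(i)=\ln i$, the guaranteed length is exponential in a power of $1/\mathcal E$. For sorting it is a power of $1/\mathcal E$.

\medskip\noindent\textbf{Algorithmic Implications.}
Theorem~\ref{thm:robust} covers multitask training with ordinary token labels. Draw $K$ labels from each target distribution. Consider the average cross-entropy on these samples, plus $\eta$ times the average cross-entropy on any set of main-task examples, and let $\theta$ minimize it over $\Theta$ to within $\varepsilon$. Log-probabilities are bounded on $\Theta$, uniformly over inputs. Comparing $\theta$ with an exact fit and applying Hoeffding's inequality to the label frequencies gives, with probability $1-\delta$,
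\[
\mathcal E(\theta)\le\varepsilon+O\Big(\eta+\sqrt{\log(2/\delta)/K}\Big),
\]
with constants depending on the hint and $\Theta$. Hence any desired test length is reached by sampling enough hint labels, weighting them enough and optimizing well enough. The training inputs need not get longer.

\section{Task Hinting for Other Problems}

A C-RASP program \citep{yc} builds predicates on the positions of a word. It starts from letter tests and uses Boolean operations and comparisons $\sum_t\lambda_t\,\#\varphi_t\ge c$. Here the coefficients are integers, and $\#\varphi$ counts the positions so far that satisfy $\varphi$. The program accepts if its last predicate holds at the last position. Two inequivalent programs can agree up to a length that is not bounded by any computable function of their size \citep{yang26}.

\begin{corollary}
Let $\tau(i)=i^2$, and let inputs begin with a start symbol. For every C-RASP program there are a standard shape and a hint on inputs of length at most two, both of size polynomial in the program and its alphabet, such that some transformer of this shape fits the hint and every one that fits it agrees with the program on all nonempty words.
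\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to simulate the program, which we do by temperature scaling in the manner of \citet{ysca}. Store each predicate as a $0/1$ coordinate that is $0$ at the start symbol, and let $\chi$ be the indicator of that symbol. Negation is $\relu(1-\varphi-\chi)$ and conjunction is $\relu(\varphi+\psi-1)$. For a comparison, a uniform head computes $v_i=(\sum_t\lambda_t\#\varphi_t+(\frac12-c)\#\chi)/i$. Then $|v_i|\ge1/(2i)$, and the sign of $v_i$ is the answer. In the next block, use a head with score $2v_i\chi_j$ and value $\chi_j$. For $i\ge2$, its output $p_i$ is at least $e^i/(e^i+i-1)\ge2/3$ if $v_i>0$, and at most $e^{-i}\le1/3$ otherwise. The new predicate is $\relu(3p_i-1-2\chi_i)-\relu(3p_i-2-2\chi_i)$.
\end{proof}

\section{Discussion and Limitations}

We showed that, in the model studied here, a task has a hint that guarantees length generalization exactly when some transformer solves it. The proof also suggests a principle for choosing hints. They should exercise each component of a solution on states that short instances never produce, and they should grow with the network being trained.

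Several limitations remain. The theorems describe all networks with small hint loss, but we do not show that gradient descent reaches one. The constants in Theorem~\ref{thm:robust} are not explicit, and we do not bound the precision of the targets. The model has no layer normalization, and the proof uses the fact that it is piecewise affine on one token. Unlike \citet{ag}, we share the output layer between the tasks. This is hard to avoid in general, since a separate head cannot learn when to produce an answer that never occurs on short inputs.

Finally, our hints are synthetic, and the theorem does not explain why the successor hint helps while the counting hint hurts. It would be interesting to know whether a guarantee like ours can be obtained with deterministic labels, or with the original vocabulary and moderately longer inputs.

\appendix

\section{Formal Constructions [Proof of Theorem~\ref{thm:main}]}
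\label{app:main}

\subsection{Notation}

Blocks are numbered $\ell=0,\dots,L-1$, and we drop $\ell$ when it is fixed. Primed quantities belong to the student. The coordinate vectors are $\be_1,\dots,\be_d$. We call functions \emph{independent} if no nontrivial rational linear combination of them is constant.

Since attention takes convex combinations, the states of a transformer are bounded by a constant that depends only on its shape and the size of its weights. We also use two known results.

\begin{fact}[{\citealp[Theorem 3]{ax}}]\label{fact:ax}
If $f_1,\dots,f_r$ are independent real-analytic functions on $\RR^n$, then the field $\RR(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree over $\RR$ at least $r$ plus the generic rank of the Jacobian of $(f_1,\dots,f_r)$.
\end{fact}

A set is \emph{definable} if it is described by a first-order formula over the reals with $+,\times,<,\exp$ and real constants. At any fixed input length, the graph of a transformer, as a function of its weights and input vectors, is definable.

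\begin{fact}[{\citealp{wilkie}; \citealp[Chapter 4]{vdd}}]\label{fact:omin}
Definable sets have an integer dimension with the following properties. A definable subset of $\RR^n$ has dimension $n$ if and only if it has nonempty interior. Dimension takes the maximum over finite unions, adds over products, and does not increase under projection. A definable subset of $\RR^P\times\RR^n$ whose fibers over $\RR^P$ have dimension at most $e$ has dimension at most $P+e$.
\end{fact}

\subsection{The Teacher}

\begin{definition}
A backbone is \emph{testable} if every block satisfies the following.
\begin{enumerate}[nosep,label=(T\arabic*)]
\item Each $V_h$ is lower triangular, with a nonnegative diagonal that is not all zero. Also $\bigcap_h\ker V_h=\{0\}$.
\item Each $\bo_i\ba_i^\top$ is nonzero and strictly lower triangular. The $m$ hyperplanes $\ba_i^\top z+b_i=0$ are distinct.
\item $V_1\be_1=\be_1$, every $\ba_i^\top\be_1=0$, and every $\be_1^\top B_h=0$. The vectors $B_1\be_1,\dots,B_H\be_1$ are linearly independent.
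\end{enumerate}
\end{definition}

Triangularity makes the layers invertible, as in normalizing flows \citep{nice}. The write-once layout used below is familiar from compiled transformers \citep{tracr}.

\begin{lemma}\label{lem:teacher}
Under the hypotheses of Theorem~\ref{thm:main}, some transformer of shape $(d,L,H,k,m)$ has a testable backbone and has the same logits as $T$ on all nonempty strings over $\Sigma$.
\end{lemma}

\begin{proof}
If $T$ is not write-once, make it so with $2L_0+1$ slots of size $d_0$. Slot $0$ holds the embedding. Layer $j$ reads the sum of the earlier slots and writes its increment to slot $j$. The output layer reads the sum of all slots. The width is now $d_1$.

Let $H_1=H-1-\lceil d_1/k\rceil$, so that $H_1\ge H_0$. Pad $T$ with zero weights until it has $L$ blocks, each with $H_1$ heads and $m$ neurons. If a neuron has $(\ba_i,b_i)=0$, set $b_i=-1$. Its activation is still zero.

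Divide the $d$ coordinates into consecutive groups $G_1,\dots,G_H$ of size $k$. The first $H_1$ groups are the \emph{test} coordinates, and $G_H$ is the \emph{sink}. The groups in between are the \emph{work} coordinates. Place $T$ in the first $d_1$ of these. Now modify every block as follows.
\begin{itemize}
\item \emph{Values for $h\le H_1$.} Factor the value matrix of $T$ as $OW$, where $O$ has $\kappa\le k_0<k$ columns and $\kappa$ is the rank of that matrix. Let $\pi(z)$ consist of the last $\kappa$ coordinates of $G_h$, and let $\Pi$ be the projection onto the other $k-\kappa$ coordinates of $G_h$. Set $V_hz=\Pi z+O(Wz+\pi(z))$.
\item \emph{Values for $h>H_1$.} For $h<H$, the map $V_h$ writes $z_{G_h}+z_{G_H}$ to the sink. The map $V_H$ is the projection onto the sink.
\item \emph{Scores.} Let $B_h$ be the score matrix of $T$ (zero for $h>H_1$) plus $\be_{hk}\be_1^\top$.
\item \emph{Neurons.} Add $i\,\|(\ba_i,b_i)\|\,\be_2$ to $\ba_i$, and add $\be_d$ to $\bo_i$.
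\end{itemize}
All $V_h$ and $B_h$ have rank at most $k$. Note that $\be_1,\be_2$ are test coordinates, since $k\ge2$. On a string over $\Sigma$, the test coordinates start at zero and receive contributions only from test coordinates, so they stay zero. Consequently the scores, the neuron activations and the work coordinates are those of $T$. The output layer reads only the work coordinates.

Each $V_h$ is lower triangular, because test coordinates precede work coordinates, $T$ is write-once, and the sink comes last. Its diagonal consists of zeros and at least one $1$. Suppose $V_hz=0$ for all $h$. Head $H$ shows that the sink coordinates of $z$ vanish, and then the heads $H_1<h<H$ show that the work coordinates vanish. For $h\le H_1$ we get $\Pi z=0$ and $O\pi(z)=0$, and $O$ is injective. So $z=0$, which proves (T1).

For (T2), the vectors $\ba_i$ and $\bo_i$ are nonzero, and the support of $\ba_i$ precedes that of $\bo_i$. In $(\ba_i,b_i)$, the ratio of the $\be_2$-entry to the norm of the other entries is $i$. Hence no two of these vectors are proportional. Finally, (T3) is immediate, with $B_h\be_1=\be_{hk}$.
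\end{proof}

\subsection{Two-Token Inputs}

For a backbone and input vectors $z_1,\dots,z_n$, let $F(z_1,\dots,z_n)$ be the final state at the last position. For a block, put
\[
S=I+\sum_hV_h,\qquad A(s)=S-\sum_hs_hV_h .
\]
By (T1), in a testable block $A(s)$ is lower triangular with diagonal entries at least $1$ for all $s\in[0,1]^H$. In particular it is invertible, and so is $S=A(0)$.

On input vectors $(x,y)$, let $u_\ell$ and $w_\ell$ be the states at the two positions before block $\ell$. Thus $u_0=x$, $w_0=y$ and $w_L=F(x,y)$. Let $\Delta_\ell=u_\ell-w_\ell$. The attention layer outputs $S_\ell u_\ell$ at the first position. At the second position it outputs
\begin{equation}\label{eq:two}
\tilde w_\ell=S_\ell w_\ell+\sum_hs_{\ell h}V_{\ell h}\Delta_\ell,
\qquad s_{\ell h}=\frac{e^{\beta_{\ell h}}}{1+e^{\beta_{\ell h}}},
\qquad \beta_{\ell h}=\tau(2)\,w_\ell^\top B_{\ell h}\Delta_\ell .
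\end{equation}
We call $\beta_{\ell h}$ a \emph{score} and $s_{\ell h}$ its \emph{gate}.

\begin{lemma}\label{lem:steer}
For a testable backbone, the map $x\mapsto F(x)$ is a homeomorphism of $\RR^d$. Moreover, for every $x$ and $\ell$, the map $y\mapsto\tilde w_\ell$ is onto $\RR^d$.
\end{lemma}

\begin{proof}
By (T2), an MLP layer adds to each coordinate a continuous function of the earlier coordinates, so it is a homeomorphism. Since each $S$ is invertible, the first claim follows. For the second, it suffices to show that $w\mapsto\tilde w$ is onto for fixed $u$. Given a target $v$ and $s\in[0,1]^H$, let $w(s)=A(s)^{-1}(v-\sum_hs_hV_hu)$. Map $s$ to the vector of gates at $(u,w(s))$. By Brouwer's theorem this continuous map has a fixed point $s$, and then $w(s)$ is sent to $v$.
\end{proof}

A \emph{frozen run} of a backbone on two vectors replaces each ReLU, separately at the two positions, by the identity or by zero. The true computation coincides with a frozen run on any set of inputs where the activation pattern is constant. In a frozen run,
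\begin{equation}\label{eq:frozen}
u_{\ell+1}=\bar M_\ell S_\ell u_\ell+\bar c_\ell,\qquad w_{\ell+1}=M_\ell\tilde w_\ell+c_\ell
\end{equation}
for constant matrices and vectors. So all quantities are real-analytic in $(x,y)$ on all of $\RR^{2d}$. If the backbone is testable, then $M_\ell$ and $\bar M_\ell$ are lower triangular with unit diagonal, $M_\ell\be_1=\be_1$, and $u_\ell$ is an invertible affine function of $x$.

\begin{lemma}\label{lem:open}
In a frozen run of a testable backbone, the maps $(x,y)\mapsto(u_\ell,w_\ell)$ and $(x,y)\mapsto(u_\ell,\tilde w_\ell)$ send nonempty open sets to sets with nonempty interior.
\end{lemma}

\begin{proof}
These maps are compositions of invertible affine maps and the analytic maps $(u,w)\mapsto(u,\tilde w)$. At $u=w$, the latter have Jacobian determinant $\det A(\frac12,\dots,\frac12)\ne0$. By analyticity they are local diffeomorphisms on a dense open set.
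\end{proof}

\subsection{The Self-Attention Layers}

Let $\KK=\RR(x,y)$ be the field of rational functions in the $2d$ input coordinates.

\begin{lemma}\label{lem:ax}
Let $\mathcal B$ be a finite set of real-analytic functions on $\RR^{2d}$, each lying in $\KK(e^\beta:\beta\in\mathcal B)$. Let $\lambda_1,\dots,\lambda_r$ be integer combinations of them that form a basis of the free abelian group generated by $\mathcal B$ modulo constants. Then the functions $t_i=e^{\lambda_i}$ are algebraically independent over $\KK$.
\end{lemma}

\begin{proof}
Each $e^\beta$ is a positive constant times a Laurent monomial in the $t_i$, so each $\lambda_i$ lies in $\KK(t_1,\dots,t_r)$. Let $X_1,\dots,X_{2d}$ be the coordinates. For all but countably many $\kappa\in\RR$, the $r+2d$ functions $\lambda_i,\kappa X_j$ are independent, and their Jacobian has rank $2d$. By Fact~\ref{fact:ax}, they and their exponentials generate a field of transcendence degree at least $r+4d$. This field is generated by the $r+4d$ elements $t_i,X_j,e^{\kappa X_j}$, which are therefore algebraically independent.
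\end{proof}

\begin{lemma}\label{lem:att}
Consider a frozen run of a testable backbone on $(x,y)$, and a frozen run of an arbitrary backbone of the same shape on $(\phi(x),\psi(y))$, where $\phi,\psi$ are affine. Suppose that $w'_L=\alpha_L(w_L)$ on a nonempty open set, for an invertible affine map $\alpha_L$. Then for each $\ell<L$ there is an invertible affine map $\alpha_\ell(z)=D_\ell z+\gamma_\ell$ with
\[
u'_\ell=\alpha_\ell(u_\ell),\qquad w'_\ell=\alpha_\ell(w_\ell)\qquad\text{for all }(x,y).
\]
Moreover, with $\tilde\alpha_\ell(z)=D_\ell z+S'_\ell\gamma_\ell$, for all $i\le n$ and all $z_1,\dots,z_n\in\RR^d$,
\begin{equation}\label{eq:att}
\Att'_\ell(\alpha_\ell z_1,\dots,\alpha_\ell z_n)_i=\tilde\alpha_\ell\big(\Att_\ell(z_1,\dots,z_n)_i\big).
\end{equation}
\end{lemma}

\begin{proof}
By analyticity, $w'_L=\alpha_L(w_L)$ everywhere. In either run, \eqref{eq:two} and \eqref{eq:frozen} express the second state before block $\ell$ as a polynomial over $\KK$ in the gates of earlier blocks, of degree at most one in each gate. The scores of block $\ell$ are then also polynomials in these gates. Let $\KK_\ell$ be the field generated over $\KK$ by the teacher's gates in blocks before $\ell$.

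\medskip\noindent\emph{Step 1: the teacher's gates are algebraically independent.}
We show by induction on $\ell$ that the teacher's scores in blocks $0,\dots,\ell$ are independent. By Lemma~\ref{lem:ax}, their gates are then algebraically independent over $\KK$.

A nontrivial combination of the scores of block $\ell$ has the form $g=w_\ell^\top B\Delta_\ell$, where $B\be_1\ne0$ and $\be_1^\top B=0$ by (T3). For $\ell=0$ this is $y^\top B(x-y)$, which is not constant. For $\ell\ge1$, let quantities without a block index refer to block $\ell-1$. Write $w_\ell=\omega+\sum_hs_h\omega_h$, with $\omega=MSw+c$ and $\omega_h=MV_h\Delta$. Viewing $g$ as a polynomial in $s_1,\dots,s_H$ over $\KK_{\ell-1}$, the coefficient of the monomial $s_1$ is
\[
\omega_1^\top B(u_\ell-\omega)-\omega^\top B\omega_1 .
\]
This is a polynomial in $(u,w)$. At $u=w+\be_1$ we have $\omega_1=\be_1$, so it equals $-(MSw+c)^\top B\be_1$, which is nonzero for some $w$. By Lemma~\ref{lem:open}, the coefficient is a nonzero function of $(x,y)$. Hence $g\notin\KK_{\ell-1}$, whereas all earlier scores and all constants lie in $\KK_{\ell-1}$. This completes the induction. It also shows that
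\begin{equation}\label{eq:dep}
\text{for $\ell\ge1$, each $\beta_{\ell h}$, as a polynomial in the gates, involves $s_{\ell-1,1}$.}
\end{equation}
Furthermore, $w_L$ involves every gate. Indeed, its formal derivative with respect to $s_{\ell h}$ is
\[
M_{L-1}A_{L-1}\cdots M_{\ell+1}A_{\ell+1}\,M_\ell V_{\ell h}\Delta_\ell,
\]
where $A_j$ is evaluated at the gates of block $j$. The matrices $M_j,A_j$ are invertible and $V_{\ell h}\ne0$, so this function is nonzero by Lemma~\ref{lem:open}.

\medskip\noindent\emph{Step 2: the student has the same scores up to sign.}
Apply Lemma~\ref{lem:ax} to the scores of both runs together. Then $\mathcal R=\KK[t_1^{\pm1},\dots,t_r^{\pm1}]$ is a Laurent polynomial ring. It has unique factorization, and its units are the nonzero monomials. We make two observations about scores $\beta_1,\dots,\beta_n$.
\begin{enumerate}[label=(\alph*)]
\item If $\beta_1$ is not in the rational span of $\beta_2,\dots,\beta_n$ modulo constants, then $1+e^{\beta_1}$ is a nonunit that is coprime to every nonzero $p\in\KK[e^{\beta_2},\dots,e^{\beta_n}]$.

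To see this, recall that the Newton polytope of a product is the Minkowski sum of those of the factors. The polytope of a common factor is thus parallel both to the line spanned by $\beta_1$ and to the span of $\beta_2,\dots,\beta_n$. So it is a point, and the factor is a unit.

\item Suppose $\beta_1,\dots,\beta_n$ are independent, and $f$ is a polynomial over $\KK$ in their gates, of degree exactly one in the first. If $Q\in\mathcal R$ and $Qf\in\mathcal R$, then $1+e^{\beta_1}$ divides $Q$.

To see this, write $p_2f=p_0+p_1/(1+e^{\beta_1})$ with $p_0,p_1,p_2\in\KK[e^{\beta_2},\dots,e^{\beta_n}]$ and $p_1,p_2\ne0$. Then $1+e^{\beta_1}$ divides $Qp_1$, and (a) applies.
\end{enumerate}
Let $Q$ and $Q'$ be the products of $1+e^\beta$ over the $LH$ heads of the teacher and of the student, respectively. Since $w_L=\alpha_L^{-1}(w'_L)$, both $Qw_L$ and $Q'w_L$ have entries in $\mathcal R$. Fix a teacher score $\beta$. By Step~1 and (b), $1+e^\beta$ divides $Q'$. By (a), $\beta$ is a nonzero rational multiple of some student score $\beta'$ modulo constants. Call $\beta'$ its \emph{partner}. The teacher scores are independent, so different teacher heads have different partners. Both networks have $LH$ heads, so this is a bijection, and the student scores are independent too.

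By (a), $1+e^\beta$ is coprime to $Q'/(1+e^{\beta'})$, so it divides $1+e^{\beta'}$. Next, the student's expression for $w_L$ must involve the gate of $\beta'$. Otherwise $Q'/(1+e^{\beta'})$ would clear its denominators, contradicting (b). So (b) applied to the student shows that $1+e^{\beta'}$ divides $Q$, and by (a) it divides $1+e^\beta$. The two binomials therefore differ by a monomial factor. Comparing their two terms gives $e^{\beta'}=e^{\pm\beta}$, that is, $\beta'=\pm\beta$. Accordingly the gates satisfy $s'=s$ or $s'=1-s$.

\medskip\noindent\emph{Step 3: partners lie in the same block.}
A student score in block $j$ is a polynomial in the student gates of blocks before $j$. By \eqref{eq:dep}, if it is the partner of $\beta_{\ell h}$ with $\ell\ge1$, then the partner of $\beta_{\ell-1,1}$ lies in a block before $j$. By induction, $j\ge\ell$. Summing over all heads shows that $j=\ell$ always.

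Renumber the student's heads within blocks so that $\beta'_{\ell h}=\epsilon_{\ell h}\beta_{\ell h}$ with $\epsilon_{\ell h}=\pm1$. Then $w'_\ell$ has entries in $\KK_\ell$. For a given block, let $J$ be the set of heads with sign $-1$, and put $V_J=\sum_{h\in J}V_h$ and $V'_J=\sum_{h\in J}V'_h$.

\medskip\noindent\emph{Step 4: the states are affinely related.}
We show by downward induction that there are constant matrices $D_\ell,N_\ell$, with $D_\ell$ invertible, and constant vectors $\gamma_\ell$ such that
\begin{equation}\label{eq:rel}
w'_\ell=D_\ell(w_\ell+N_\ell u_\ell)+\gamma_\ell .
\end{equation}
This holds for $\ell=L$ with $N_L=0$. Assume it for $\ell+1$. We drop the index $\ell$ and write the subscript $+$ for $\ell+1$. Both sides of \eqref{eq:rel} for $\ell+1$ are affine in the gates $s_1,\dots,s_H$, with coefficients in $\KK_\ell$. Comparing the coefficients of $s_h$ gives
\[
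\epsilon_hM'V'_h\Delta'=D_+MV_h\Delta .
\]
Since $D_+M$ is invertible and $\bigcap_h\ker V_h=\{0\}$, the vector $\Delta$ is a constant square matrix times $\Delta'$. This matrix is invertible, because the range of $\Delta$ has nonempty interior. Let $D$ be its inverse. Then
\begin{equation}\label{eq:val}
\Delta'=D\Delta,\qquad \epsilon_hM'V'_hD=D_+MV_h .
\end{equation}
Thus $w'-Dw=u'-Du$. This is affine in $x$, hence affine in $u$, which gives \eqref{eq:rel} for $\ell$.

\medskip\noindent\emph{Step 5: all signs are positive.}
We have $N_0=0$, because $w_0$ and $w'_0$ do not depend on $x$. Now compare the terms of \eqref{eq:rel} for $\ell+1$ that are free of $s_1,\dots,s_H$. Up to additive constants,
\[
M'\big(S'D(w+Nu)+V'_JD(u-w)\big)=D_+\big(MSw+N_+\bar MSu\big).
\]
By Lemma~\ref{lem:open} we may compare the coefficients of $w$ and of $u$. Using $M'V'_JD=-D_+MV_J$, we obtain
\begin{equation}\label{eq:const}
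M'S'D=D_+M(S-V_J),\qquad N_+\bar MS=M\big((S-V_J)N-V_J\big).
\end{equation}
The second equation and $N_0=0$ show that every $N_\ell$ is lower triangular. Since $M$ and $\bar M$ have unit diagonal, its diagonal entries satisfy
\[
1+(N_+)_{ii}=(1+N_{ii})\,\frac{S_{ii}-(V_J)_{ii}}{S_{ii}} .
\]
By (T1) the fraction lies in $(0,1]$. Since $N_0=N_L=0$, the product of these fractions over all blocks is $1$, so each is $1$. Thus $V_J$ has zero diagonal, and (T1) gives $J=\emptyset$ in every block. Now \eqref{eq:const} gives $N_\ell=0$ for all $\ell$. Together with $\Delta'=D\Delta$, this shows that $w'=\alpha(w)$ and $u'=\alpha(u)$ for $\alpha(z)=Dz+\gamma$.

\medskip\noindent\emph{Step 6: all lengths.}
We now have $M'S'D=D_+MS$ and $M'V'_hD=D_+MV_h$. Subtracting the latter equations from the former gives $M'D=D_+M$. Hence $M'$ is invertible and $V'_hD=DV_h$. The identity $\beta'_h=\beta_h$ and Lemma~\ref{lem:open} give $\alpha(z)^\top B'_hD=z^\top B_h$ for all $z$. So for any sequence,
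\[
\alpha(z_i)^\top B'_h\big(\alpha(z_j)-\alpha(z_i)\big)=z_i^\top B_h(z_j-z_i).
\]
The softmax over $j$ ignores terms that depend only on $i$, so the two layers have the same attention weights. The student's output at position $i$ is
\[
Dz_i+\gamma+\sum_h\sum_{j\le i}p^h_{ij}V'_h(Dz_j+\gamma)=D\,\Att(z_1,\dots,z_n)_i+S'\gamma. \qedhere
\]
\end{proof}

\subsection{The MLP Layers}

\begin{lemma}\label{lem:mlp}
Let $f$ be an MLP layer satisfying (T2). There are $(m+1)(md+1)$ open balls with the following property. If $g$ is an affine map plus a sum of $m$ ReLU neurons, and $g=f$ on a nonempty open subset of every ball, then $g=f$ on $\RR^d$.
\end{lemma}

\begin{proof}
Take a line that crosses the $m$ hyperplanes of $f$ at distinct points. Take points $p_0,\dots,p_m$ on it, in order, one in each of the resulting open intervals. Choose vectors $v_1,\dots,v_{md+1}$ so small that $p_i+v_j$ lies in the same open cell of the hyperplane arrangement as $p_i$. Choose them generically, so that any $d+1$ of the points $p_i+v_j$ with distinct indices $j$ are affinely independent. Center the balls at these points. Make them so small that each lies in one cell and no hyperplane meets $d+1$ balls with distinct $j$.

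The neurons of $g$ have at most $m$ hyperplanes, and each meets balls of at most $d$ indices $j$. Fix a $j$ whose balls are met by none. Then $f$ and $g$ are affine on each of these $m+1$ balls, and so have the same affine piece there. The pieces of $f$ on consecutive balls differ, so some neuron of $g$ changes sign between each two consecutive centers. The centers are collinear, so a neuron changes sign at most once. Hence exactly one neuron of $g$ changes sign in each of the $m$ gaps.

Number the neurons of $f$ and $g$ by their gaps. Using $\relu(t)=t+\relu(-t)$, rewrite both maps so that all pre-activations are negative on the first ball. Their affine parts then agree. Comparing the jumps across gap $i$ gives $\bo'_i(\ba_i'^\top z+b'_i)=\bo_i(\ba_i^\top z+b_i)$ for all $z$. So the two pre-activations are proportional, and the factor is positive because both are negative on the first ball. The two neurons therefore contribute the same function.
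\end{proof}

\subsection{The Hint}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the teacher of Lemma~\ref{lem:teacher}, and let $F$ be its backbone map.

\medskip\noindent\emph{The labels.}
Fix $y_\circ\in\mathcal Y$ and measure all logits relative to that of $y_\circ$. Two predicted distributions are equal exactly when their relative logits are equal. Let $\Dec(z)$ be the teacher's relative logits at final state $z$. Add labels $\star_1,\dots,\star_d$ with $\Dec(z)_{\star_j}=z_j-C_0$. Choose $C_0$ so that these are at most $-1$ on all strings over $\Sigma$, which is possible because the states are bounded.

\medskip\noindent\emph{The tokens.}
Let $U_1,\dots,U_R$ be the balls given by Lemma~\ref{lem:mlp} for all $L$ blocks, so $R=L(m+1)(md+1)$. Say $U_r$ belongs to block $\ell(r)$. By Lemma~\ref{lem:steer} and continuity, there is an open box $\Omega\subset\RR^{(R+1)d}$ such that for every $(x,y_1,\dots,y_R)\in\Omega$ and every $r$, the teacher on input $(x,y_r)$ has $\tilde w_{\ell(r)}\in U_r$.

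Let $\xi\in\RR^P$ list the weights of a backbone of the given shape together with an affine map $\Psi:\RR^d\to\RR^d$. Here $P=L(4d^2+2md+m+d)+d^2+d$. Let $F_\xi$ be this backbone followed by $\Psi$. Let $Z_\xi$ be the set of $(x,y_1,\dots,y_R)\in\Omega$ for which there exist $x',y'_1,\dots,y'_R\in\RR^d$ with
\begin{equation}\label{eq:Z}
F_\xi(x')=F(x),\qquad F_\xi(y'_r)=F(y_r),\qquad F_\xi(x',y'_r)=F(x,y_r)\qquad(r=1,\dots,R).
\end{equation}
Consider the tuples $(\xi,\zeta_0,\dots,\zeta_P)$ such that $Z_\xi$ has empty interior and contains every $\zeta_i$. They form a definable set. By Fact~\ref{fact:omin}, its dimension is at most
\[
P+(P+1)(\dim\Omega-1)<(P+1)\dim\Omega .
\]
So its projection to $\Omega^{P+1}$ has empty interior. Write $\zeta_i=(x^i,y^i_1,\dots,y^i_R)$. The definable set on which $F(x^0),\dots,F(x^P)$ fail to span $\RR^d$ affinely also has empty interior, by Lemma~\ref{lem:steer} and $P\ge d$. Choose $(\zeta_0,\dots,\zeta_P)$ outside both sets. Then
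\begin{equation}\label{eq:generic}
\text{for every $\xi$, if $Z_\xi$ contains $\zeta_0,\dots,\zeta_P$, then $Z_\xi$ has nonempty interior.}
\end{equation}

Create one new token for each vector $x^i$ and $y^i_r$, and give it that embedding in the teacher. The inputs of the hint are all single tokens, old and new, and the token pairs $(x^i,y^i_r)$. The targets are the teacher's predicted distributions. There are $|\Sigma|+(P+1)(2R+1)$ examples, which is within the stated bound. The teacher fits them, and its logits satisfy the second claim of the theorem. It remains to show that every student that fits the hint has the teacher's relative logits on all strings.

\medskip\noindent\emph{The student's backbone.}
Let such a student have embedding $\Enc'$ and relative logits $\Dec'$. Put $\Psi(z)_j=\Dec'(z)_{\star_j}+C_0$, and let $\xi$ consist of its backbone and $\Psi$. The student's embeddings witness \eqref{eq:Z} for each $\zeta_i$. By \eqref{eq:generic}, $Z_\xi$ has nonempty interior.

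There are finitely many activation patterns of the two networks on the inputs in \eqref{eq:Z}. For each, the points of $Z_\xi$ that have witnesses with that pattern form a definable set. By Fact~\ref{fact:omin}, one of these sets contains an open box $\Omega'$. Fix that pattern. The first equation of \eqref{eq:Z} now says that a fixed affine function of $x'$ equals an invertible affine function of $x$. Since $x$ ranges over an open set, the former function is invertible as well. Hence $\Psi$ is invertible, and $x'=\phi(x)$ on $\Omega'$ for an affine map $\phi$. In the same way, $y'_r=\psi_r(y_r)$ for affine maps $\psi_r$.

By the third equation of \eqref{eq:Z}, Lemma~\ref{lem:att} applies for each $r$, with $\alpha_L=\Psi^{-1}$. The resulting maps $\alpha_\ell$ do not depend on $r$. Indeed, $\alpha_\ell$ is determined by $u'_\ell=\alpha_\ell(u_\ell)$, and by causality the frozen computations at the first position are the same for all $r$. The maps $\tilde\alpha_\ell$ are then independent of $r$ too.

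Fix a block $\ell$, and let $g=\alpha_{\ell+1}^{-1}\circ\MLP'_\ell\circ\tilde\alpha_\ell$. This is an affine map plus $m$ neurons. Take any $r$ with $\ell(r)=\ell$. On $\Omega'$ the frozen runs are the true computations. They satisfy $\tilde w'_\ell=\tilde\alpha_\ell(\tilde w_\ell)$ and $w'_{\ell+1}=\alpha_{\ell+1}(w_{\ell+1})$, so $g(\tilde w_\ell)=\MLP_\ell(\tilde w_\ell)$. By Lemma~\ref{lem:open}, these points $\tilde w_\ell$ cover a nonempty open subset of $U_r$. Lemma~\ref{lem:mlp} gives $g=\MLP_\ell$ everywhere. Combining this with \eqref{eq:att}, block by block, yields
\begin{equation}\label{eq:copy}
F_\xi(\alpha_0z_1,\dots,\alpha_0z_n)=F(z_1,\dots,z_n)\qquad\text{for all $n$ and all $z_1,\dots,z_n\in\RR^d$.}
\end{equation}

\medskip\noindent\emph{The encoding and decoding layers.}
Every token $a$ occurs alone in the hint, so $F_\xi(\Enc'(a))=F(\Enc(a))$. By \eqref{eq:copy} and the injectivity in Lemma~\ref{lem:steer}, $\Enc'(a)=\alpha_0(\Enc(a))$. Hence on every string the student's final state is $\alpha_L$ applied to the teacher's. Finally, the affine maps $\Dec'\circ\alpha_L$ and $\Dec$ agree at $F(x^0),\dots,F(x^P)$. These points span $\RR^d$ affinely, so the maps are equal. The student and the teacher thus have the same relative logits on all strings.
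\end{proof}

\section{Approximate Fits [Proof of Theorem~\ref{thm:robust}]}
\label{app:robust}

We use the {\L}ojasiewicz inequality \citep[Theorem 6.4]{bm} in the following form. If $\mathcal E$ is a nonnegative continuous subanalytic function on a compact cube, with nonempty zero set $Z$, then $\operatorname{dist}(\theta,Z)\le C_1\mathcal E(\theta)^\nu$ on the cube for some $C_1,\nu>0$.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The loss $\mathcal E$ is a finite composition of analytic functions and maxima on the compact cube $\Theta$, so it is continuous and subanalytic. Its zero set is the set of exact fits. Hence for each $\theta\in\Theta$ there is an exact fit $\theta^*\in\Theta$ at distance $\delta\le C_1\mathcal E(\theta)^\nu$.

Run $\theta$ and $\theta^*$ on a string of length $n$. All states are bounded independently of $n$, and the embeddings differ by $O(\delta)$. Suppose the states entering a block differ by at most $\delta'\ge\delta$ at every position. Then the scaled attention scores differ by $O(\bar\tau(n)\delta')$. The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the attention distributions differ by $O(\bar\tau(n)\delta')$ in $\ell_1$. The outputs of the block therefore differ by $O(\bar\tau(n)\delta')$, with constants that do not depend on $n$.

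After $L$ blocks and the output layer, the logits differ by at most $C_2\bar\tau(n)^L\delta$. By Theorem~\ref{thm:main}, $\theta^*$ predicts the same label as $T$, with margin at least $\min(\mu,1)$. The theorem follows with $C=2C_1C_2$.
\end{proof}

\end{document}
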